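\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\J{\mathcal{J}}

\begin{document}

\title{Bellman's Equation in Linear-Quadratic Control with Nonnegativity Constraints: Uniqueness Is Not a Borel Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study undiscounted discrete-time linear-quadratic problems in which states and controls must be nonnegative. We ask for which system matrices the optimal cost function is the only nonnegative solution of Bellman's equation that vanishes at the origin, with no continuity required. In a certain fixed dimension, these matrices form a coanalytic set that is not Borel, every coanalytic subset of $[0,1]$ is obtained by varying one matrix entry, and the decision problem for rational matrices is $\Pi^1_1$-complete. The same is true for convergence of value iteration from all initial functions in this class, and for null controllability under the constraints. Thus none of these properties can be characterized in general by rank conditions, eigenvalue conditions, or the existence of a certificate with a Borel validity test.
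\end{abstract}

\section{Introduction}

The subject of this paper is the linear system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k,\qquad k=0,1,\ldots,
\end{equation}
which is to be regulated to the origin while the state $x_k\in\R^n$ and the control $u_k\in\R^m$ remain componentwise nonnegative. The entries of $A$ and $B$ may have either sign. The cost per stage is
\begin{equation}\label{cost}
g(x,u)=\begin{cases}\|x\|^2+\|u\|^2&\text{if $x\ge0$ and $u\ge0$,}\\ \infty&\text{otherwise.}\end{cases}
\end{equation}
To make the origin a cost-free and absorbing terminal state, we take the control sets to be $U(0)=\{0\}$, and $U(x)=\R^m$ for $x\ne0$.

A \emph{feasible trajectory} is an infinite nonnegative sequence $\{(x_k,u_k)\}$ satisfying Eq.~\eqref{sys}. It \emph{terminates} if it is zero from some index on. A state is \emph{viable} if a feasible trajectory starts from it. The optimal cost $J^*(x)$ is the infimum of $\sum_k g(x_k,u_k)$ over the feasible trajectories that start from $x$, and we write $X_f=\{x\mid J^*(x)<\infty\}$. Bellman's equation is $J=TJ$, where
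\[
(TJ)(x)=\inf_{u\in U(x)}\big\{g(x,u)+J(Ax+Bu)\big\},
\]
and value iteration (VI) generates the sequence $\{T^kJ\}$. As in Bertsekas \cite{Ber17}, we consider both within the class
\[
\J=\big\{J:\R^n\to[0,\infty]\mid J(0)=0\big\}.
\]
We are interested in four properties of the pair $(A,B)$.
\begin{itemize}
\item[(P1)] \emph{Uniqueness.} $J^*$ is the only solution of Bellman's equation in $\J$.
\item[(P2)] \emph{Convergence of VI.} $T^kJ\to J^*$ pointwise for every $J\in\J$.
\item[(P3)] \emph{Nearly optimal termination.} For all $x\in X_f$ and $\epsilon>0$, some terminating feasible trajectory from $x$ costs at most $J^*(x)+\epsilon$.
\item[(P4)] \emph{Null controllability.} From every viable state there is a terminating feasible trajectory.
\end{itemize}

Property (P3) is the standing assumption of \cite{Ber17}. That paper derives from it uniqueness and the convergence of value and policy iteration, for general deterministic problems. It also gives sufficient conditions for the assumption, which cover controllable linear systems with positive definite quadratic cost when the constraints are inactive near the origin. Under one-sided constraints, controllability of $(A,B)$ is not enough.

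\begin{example}[Two Scalar Systems]\label{exscalar}
If $x_{k+1}=x_k/2-u_k$, every $x\ge0$ can be moved to the origin at cost $5x^2/4$, and (P1)--(P4) hold. If $x_{k+1}=x_k/2+u_k$, no $x>0$ can be moved to the origin. Here $J^*(x)=4x^2/3$ for $x\ge0$, and adding $1$ to $J^*(x)$ for all $x\ne0$ gives a second solution in $\J$.
\end{example}

The example suggests that there should be an exact test involving ranks, eigenvalues, and signs. For null controllability such tests are known under various additional hypotheses (see Section II). We show that in general there is no test of this kind, nor of a far more general kind. We do so by determining exactly which sets of parameters can occur as the set where uniqueness holds.

The answer involves the \emph{analytic} sets, which are the projections of Borel sets, and their complements, the \emph{coanalytic} sets. The qualifier ``effectively'' means that the set has a computable description. Precise definitions are given in Section II. Our first proposition is an upper bound on the complexity of the four properties. The equivalence in it follows from \cite{Ber17}, \cite{Ber18}.

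\begin{proposition}[Equivalence and Upper Bound]\label{propupper}
For every pair $(A,B)$, the properties (P1), (P2), and (P3) are equivalent. For fixed $n$ and $m$, each of (P1)--(P4) defines an effectively coanalytic set of pairs.
\end{proposition}

By a \emph{$p$-parameter family} we mean a pair $\big(A(\theta),B\big)$ of $n\times n$ matrices, with $\theta\in[0,1]^p$, in which $p$ entries of $A(\theta)$ are $\theta_1,\ldots,\theta_p$, and all other entries of both matrices are fixed integers. By Prop.~\ref{propupper}, the set of $\theta$ for which such a family has one of our properties is effectively coanalytic. Our main result is that this is the only restriction.

\begin{proposition}[Realization of Effectively Coanalytic Sets]\label{propreal}
Let $p\ge1$, and let $S\subset[0,1]^p$ be effectively coanalytic. There exist a $p$-parameter family and a constant $M$ such that for every $\theta\in[0,1]^p$:
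\begin{itemize}
\item[(a)] $A(\theta)^3=0$, $B$ is invertible, and every feasible trajectory satisfies
\begin{equation}\label{decay}
\|x_k\|+\|u_k\|\le M\,2^{-k}\|x_0\|,\qquad k=0,1,\ldots.
\end{equation}
\item[(b)] If $\theta\in S$, then (P1)--(P4) all hold.
\item[(c)] If $\theta\notin S$, then (P1)--(P4) all fail. Moreover, Bellman's equation has infinitely many solutions in $\J$ that are finite on $X_f$, and VI does not converge to $J^*$ from the function in $\J$ that equals $1$ at all $x\ne0$.
\end{itemize}
\end{proposition}

Part (a) says that these systems are well behaved by the usual standards. Without the constraints they can be driven to the origin in one step, and with the constraints every feasible trajectory converges to the origin geometrically.

\begin{example}[Arithmetic Conditions for Uniqueness]
The transcendental numbers in $[0,1]$ form an effectively coanalytic set. Hence there is a one-parameter family for which Bellman's equation has a unique solution in $\J$ if and only if the entry $\theta$ is transcendental. The word ``transcendental'' may be replaced by ``rational,'' ``normal in base 10,'' or ``computable.''
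\end{example}

For a suitable choice of $S$, one family of fixed dimension exhibits all the possibilities.

\begin{proposition}[A Universal Family]\label{propuniv}
There exist $n$ and a two-parameter family $\big(A(\theta_1,\theta_2),B\big)$ of $n\times n$ matrices such that the following hold when (P) is any one of (P1)--(P4).
\begin{itemize}
\item[(a)] As $\theta_2$ ranges over $[0,1]$, the sets
\[
\big\{\theta_1\in[0,1]\mid \big(A(\theta_1,\theta_2),B\big)\text{ has (P)}\big\}
\]
are exactly the coanalytic subsets of $[0,1]$. The set of all real $n\times n$ pairs that have (P) is not analytic, and hence is not Borel.
\item[(b)] Deciding whether a rational $n\times n$ pair has (P) is $\Pi^1_1$-complete. This is so even for the pairs $\big(A(1/j,1/2),B\big)$, $j=1,2,\ldots$.
\item[(c)] Let $Y$ be a Polish space and let $\mathcal C$ be a Borel subset of $\R^{n\times n}\times\R^{n\times n}\times Y$. Call a pair $(A,B)$ certified if $(A,B,y)\in\mathcal C$ for some $y\in Y$. If all certified pairs have (P), then uncountably many members of the family have (P) and are not certified.
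\end{itemize}
\end{proposition}

Part (a) involves no model of computation. It excludes every criterion formed from countably many comparisons of ranks, eigenvalues, limits, or other Borel functions of the data. Part (b) implies that the problem stays undecidable even with an oracle for all true statements of first-order arithmetic. In part (c) the certificate may be a solution of a matrix inequality of any size, a polynomial of any degree, or a continuous Lyapunov function, as long as its validity is a Borel condition. In this sense the assumption of \cite{Ber17}, which quantifies over all states, cannot be replaced by an equivalent condition of simpler type.

Two restrictions should be kept in mind. The dimension $n$ is fixed but large. Also, (P1) and (P2) refer to the full class $\J$, and for the cost \eqref{cost} any additional solution is discontinuous at the origin (see Section IV-C). The conclusions about null controllability involve neither a cost nor a class of functions.

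Section II reviews related work and the standard facts that we use. Section III contains the proofs of Props.~\ref{propupper}--\ref{propuniv}. Section IV treats stabilizability, other constraints, and the role of continuity.

\section{Background}

The theory of dynamic programming with nonnegative costs goes back to Strauch \cite{Str66}. We need the following results, as stated in \cite{Ber17}, Props.~2 and 4. The function $J^*$ is the smallest nonnegative solution of Bellman's equation. If the sets
\begin{equation}\label{compact}
\big\{u\in U(x)\mid g(x,u)+(T^k0)(Ax+Bu)\le\lambda\big\}
\end{equation}
are compact for all $x$, $\lambda\in\R$, and $k$, then $T^k0\to J^*$, and (P3) implies (P2). Bertsekas later showed \cite{Ber18} that the optimal cost over terminating policies is the largest solution in $\J$. This makes (P3) necessary for uniqueness, but gives no way to recognize (P3) from the data.

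Controllability under one-sided control constraints was characterized by Brammer \cite{Bra72}, and for single-input discrete-time systems by Evans and Murthy \cite{EvM77}. Aubin, Frankowska, and Olech \cite{AFO86} gave an eigenvalue criterion for convex processes defined on the whole space, where there are no state constraints. Heemels and Camlibel \cite{HeC08}, Kaba and Camlibel \cite{KaC15}, and Eising and Camlibel \cite{EiC23} obtained spectral criteria for controllability, null controllability, or stabilizability with state constraints, under additional hypotheses that relate the constraints to the dynamics. Our results show that, for null controllability and stabilizability, some such hypothesis is unavoidable.

Many questions about piecewise affine systems are undecidable; see the survey \cite{BlT00}. For linear systems, Fijalkow et al.\ \cite{FOP19} proved that point-to-point reachability is undecidable when the control set is a finite union of affine subspaces, and is at least as hard as the Positivity Problem when it is a convex polytope. L\"ofberg \cite{Lof26} proved that global asymptotic stability of linear model predictive control is undecidable. For a single convex polyhedral transition relation, the existence of some infinite trajectory has recently been shown to be decidable over the reals \cite{LoopR}, \cite{Loop}, and undecidable over the integers \cite{Loop}. Our problem is also convex and over the reals, yet it lies beyond the whole arithmetical hierarchy. The use of non-Borel sets to rule out all criteria of a given type is familiar in ergodic theory \cite{FRW11}.

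Several ingredients of our proof come from earlier work. Counter machines are due to Minsky \cite{Min67}, and coding symbol sequences by real numbers under piecewise affine maps is standard \cite{KCG94}. The link between recurrent computations and infinite branches of trees is developed by Harel \cite{Har86}. We describe the convex hull of a union of polytopes in the manner of Balas \cite{Bal98}. Monniaux \cite{Mon19}, \cite{Mon26} places the configurations of a program on a parabola, so that they can still be distinguished after a convex hull is taken. The main step of the present paper is Prop.~\ref{propcone}, which accounts for \emph{all} trajectories of a convex system, including those that correspond to no computation.

We now fix terminology. A subset of a Polish (separable and completely metrizable) space $Y$ is \emph{analytic} if it is the projection of a closed subset of $Y\times\N^\N$. Suppose that $Y$ is a Euclidean space, a cube, $\N$, $\{0,1\}^\N$, or a finite product of these. Then the subset is \emph{effectively analytic}, or $\Sigma^1_1$, if the complement of the closed set can be taken to be the union of a computable sequence of basic open sets. The complements of these sets are called \emph{coanalytic} and \emph{effectively coanalytic} (or $\Pi^1_1$), respectively. A $\Pi^1_1$ set of integers is \emph{$\Pi^1_1$-complete} if every $\Pi^1_1$ set of integers is its preimage under a computable map. The next proposition collects classical facts; see \cite{Kec95}, \cite{Mos09}, \cite{Rog67}.

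\begin{proposition}\label{propdst}
\leavevmode
\begin{itemize}
\item[(a)] Borel sets are analytic. Countable unions, continuous images, and continuous preimages of analytic sets are analytic. Some coanalytic subset of $[0,1]$ is not analytic.
\item[(b)] Finite unions, computable images, and computable preimages of effectively analytic sets are effectively analytic. So is any set defined by an existential quantifier over real sequences, followed by quantifiers over integers, applied to a computable family of finite Boolean combinations of rational polynomial inequalities.
\item[(c)] There is an effectively coanalytic set $\mathcal U\subset[0,1]\times\{0,1\}^\N$ whose sections $\{t\mid(t,\beta)\in\mathcal U\}$ are exactly the coanalytic subsets of $[0,1]$.
\item[(d)] There is a $\Pi^1_1$-complete set of positive integers. No such set is decidable with an oracle for first-order arithmetic.
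\end{itemize}
\end{proposition}

\section{Proofs of the Main Results}

Let $\bar J\in\J$ be equal to $\infty$ at all $x\ne0$. Then $(T^k\bar J)(x)$ is the least cost of reaching the origin from $x$ within $k$ steps. It decreases to $J^+(x)$, the infimum of the cost over terminating feasible trajectories from $x$. Thus (P3) says that $J^+=J^*$. Since the system is deterministic, $T$ commutes with pointwise infima of functions, and therefore
\begin{equation}\label{jplus}
TJ^+=J^+.
\end{equation}

\noindent{\bf Proof of Prop.~\ref{propupper}:}
For $J\in\J$, the function $TJ$ is unchanged if $U(0)$ is replaced by $\R^m$. Since $g$ is lower semicontinuous and $g(x,u)\ge\|u\|^2$, it follows by induction that each $T^k0$ is lower semicontinuous and that the sets \eqref{compact} are compact. Hence (P3) implies (P2). Starting VI at a solution of Bellman's equation shows that (P2) implies (P1). By Eq.~\eqref{jplus}, (P1) implies (P3).

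Property (P3) fails if and only if there exist a feasible trajectory and rationals $c<c'$ such that for all $k$,
\[
\sum_{i=0}^k\big(\|x_i\|^2+\|u_i\|^2\big)\le c,\qquad (T^k\bar J)(x_0)\ge c'.
\]
Property (P4) fails if and only if there is a feasible trajectory with $(T^k\bar J)(x_0)=\infty$ for all $k$. For fixed $k$, both conditions on $T^k\bar J$ are first-order statements about $(A,B,x_0)$ over the real field. By Tarski's quantifier elimination \cite{Tar51}, they can be converted computably into Boolean combinations of rational polynomial inequalities. The result follows from Prop.~\ref{propdst}(b). \qed

\smallskip
We prove Prop.~\ref{propreal} in three steps. We first represent $S$ by a program with finitely many linear instructions. We then replace the program by a single convex cone. Finally we write the cone in the form \eqref{sys}.

\subsection{A Program that Represents $S$}

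A \emph{program} with $d\ge p$ registers is a list of nonempty rational polytopes
\[
\Gamma_0,\ldots,\Gamma_{E-1}\subset[0,1]^d\times[0,1]^d,
\]
called instructions, such that $v$ and $v'$ have the same first $p$ components whenever $(v,v')\in\Gamma_e$. A \emph{$\theta$-run} is an infinite sequence $\{(v_k,e_k)\}$ such that $(v_k,v_{k+1})\in\Gamma_{e_k}$ for all $k$, and the first $p$ components of $v_0$ are $\theta$. The other components of $v_0$ are arbitrary. This is necessary because (P1)--(P4) concern all initial states.

\begin{proposition}\label{propprog}
For every effectively coanalytic $S\subset[0,1]^p$ there is a program such that:
\begin{itemize}
\item[(a)] If $\theta\notin S$, some $\theta$-run has $e_k\ne0$ for infinitely many $k$.
\item[(b)] If $\theta\in S$, every $\theta$-run has $e_k=0$ and $v_{k+1}=v_k$ for all sufficiently large $k$.
\end{itemize}
\end{proposition}

\begin{proof}
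\emph{A normal form.} The complement of $S$ is the projection of a closed set $F\subset[0,1]^p\times\N^\N$. The complement of $F$ is the union of a computable sequence of sets $O_i\times[\beta_i]$. Here $O_i$ is a relatively open rational box, possibly empty, and $[\beta_i]$ consists of the sequences that begin with the finite word $\beta_i$.

Identify the natural numbers computably with the pairs $(Q,a)$, where $Q\subset[0,1]^p$ is a closed dyadic cube and $a\in\N$. For a word $\sigma=\big((Q_1,a_1),\ldots,(Q_j,a_j)\big)$, let $R(\sigma)=Q_j$ if the following conditions hold, and let $R(\sigma)=\emptyset$ otherwise:
\begin{itemize}
\item $Q_1\supset\cdots\supset Q_j$, and each $Q_i$ has side $2^{-i}$.
\item There is no $i\le j$ such that $Q_j\subset O_i$ and $(a_1,\ldots,a_j)$ begins with $\beta_i$.
\end{itemize}
The map $R$ is computable, and $R(\sigma)$ can only shrink when $\sigma$ is extended. We have
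\begin{equation}\label{suslin}
\theta\notin S\iff\text{there is $\alpha\in\N^\N$ with $\theta\in R(\alpha_1,\ldots,\alpha_j)$ for all $j\ge1$.}
\end{equation}
Indeed, if $\big(\theta,(a_1,a_2,\ldots)\big)\in F$, we obtain $\alpha$ by choosing nested cubes that contain $\theta$. If instead this point lies in some $O_i\times[\beta_i]$, then for any such cubes the second condition fails for large $j$.

\emph{A flowchart.} The first $p$ registers hold $\theta$. Another register holds the current location in a finite flowchart, coded by a rational number. Each arrow of the flowchart fixes the old and new locations, imposes the linear conditions specified below, and leaves the other registers unchanged. Thus each arrow is a rational polytope. An arrow cannot be used if it would take a register out of $[0,1]$.

A \emph{counter} is a register $\gamma$ that stores the integer $i\ge0$ as $2^{-i}$. It is cleared by $\gamma'=1$ and incremented by $\gamma'=\gamma/2$. A test for zero with decrement is a pair of arrows, one with $\gamma=\gamma'=1$ and one with $\gamma'=2\gamma$. If $\gamma=2^{-i}$, exactly the correct arrow of the two can be used. With finitely many counters, these operations compute any computable function \cite{Min67}.

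We also use a register $\delta$ with the operations $\delta'=0$, $\delta'=1$, $\delta'=\delta/2$, and $\delta'=(1+\delta)/2$. They allow any dyadic number in $[0,1]$ computed by the counters to be loaded into $\delta$, least significant digit first. Arrows with the condition $\delta\le\theta_i$ or $\delta\ge\theta_i$ then compare this number with $\theta_i$.

Fix a computable bijection between $\N$ and the finite words over $\N$. The flowchart repeats the following \emph{round}.
\begin{enumerate}
\item Clear all counters except the first. Transfer the first counter to the second by repeated decrements, and read the result as a word $\sigma$.
\item Choose $j\in\N$, by a loop that increments a third counter and may be left at any time.
\item Compute $R(\sigma j)$, where $\sigma j$ is $\sigma$ followed by $j$. Proceed only if this set is nonempty and $\theta$ passes the $2p$ comparisons that express $\theta\in R(\sigma j)$.
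\item Store $\sigma j$ in the first counter, and return to step 1 by a distinguished \emph{closing arrow}.
\end{enumerate}
Step 1 can be completed only if the first counter equals $1$ after finitely many doublings, that is, only if it stores an integer. So every complete round operates as described, whatever the registers held at its start.

If an execution uses the closing arrow infinitely often, then after the first use it performs infinitely many complete rounds. These produce successive extensions $\sigma$ of one word, each with $\theta\in R(\sigma)$. By Eq.~\eqref{suslin} and the monotonicity of $R$, we have $\theta\notin S$. Conversely, if $\theta\notin S$, we obtain such an execution by starting from the empty word and choosing $\alpha_1,\alpha_2,\ldots$ in step 2.

\emph{Exclusion of endless rounds.} Add two registers $h$ and $\ell$. To every arrow add the conditions
\[
\ell\ge1/2,\qquad \ell'=h'.
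\]
On the closing arrow let $h'\in[0,1]$ be arbitrary, and on all other arrows require $h'=2h$. The nonempty polytopes so obtained are $\Gamma_1,\ldots,\Gamma_{E-1}$. The instruction $\Gamma_0$ is $\ell'=2\ell$, with all other registers unchanged.

To prove (a), take an execution with infinitely many rounds. Before a round that consists of $N$ arrows, set $h=\ell=2^{-N}$, either initially or on the preceding closing arrow. Before each arrow, apply $\Gamma_0$ until $\ell\ge1/2$. This gives the required run.

To prove (b), suppose that a $\theta$-run has $e_k\ne0$ infinitely often. The steps with $e_k\ne0$ form an execution of the flowchart. After each of them $\ell=h$, and this value must be positive, since otherwise $\ell$ could never again reach $1/2$. A positive $h$ cannot be doubled indefinitely within $[0,1]$. Hence the closing arrow is used infinitely often, and $\theta\notin S$. Thus for $\theta\in S$, every $\theta$-run eventually uses only $\Gamma_0$. From then on $\ell$ is doubled forever, so $\ell=0$ and $v_k$ is constant.
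\end{proof}

\subsection{Replacing the Program by a Convex Cone}

Fix the program of Prop.~\ref{propprog}, and let
\[
c_e=e/E,\quad e=0,\ldots,E-1,\qquad\qquad \rho=8E^2.
\]
We add two more registers, and write $z=(v,t,q)\in[0,1]^{d+2}$. For $\tau\in[0,1]$, define the affine function
\[
\Delta_\tau(z)=q-2\tau t+\tau^2 .
\]
It equals $(t-\tau)^2$ when $q=t^2$. On the cube we have $-1\le\Delta_\tau\le2$, and for all $c\in[0,1]$,
\begin{equation}\label{shift}
\Delta_\tau(z)=\Delta_c(z)-2(\tau-c)(t-c)+(\tau-c)^2.
\end{equation}
Let $\hat\Gamma_e$ be the polytope of all $(z,z')\in[0,1]^{d+2}\times[0,1]^{d+2}$ such that
\begin{equation}\label{lift}
(v,v')\in\Gamma_e,\qquad t'-c_e=\rho(t-c_e),\qquad \Delta_{c_e}(z')=\rho^2\Delta_{c_e}(z).
\end{equation}
It is nonempty, since we may take $t=t'=c_e$ and $q=q'=c_e^2$. For $e=0$, the last two equations read $t'=\rho t$ and $q'=\rho^2q$. Hence the set of \emph{rest points}
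\[
\Omega=\big\{z\mid(z,z)\in\hat\Gamma_0\big\}
\]
is the face of the cube where $\ell=t=q=0$.

Consider vectors $\xi=(r,s,y)\in\R\times\R\times\R^{d+2}$. Let $Z$ be the set of pairs $(\xi,\xi')$ for which there exist weights $\lambda_e,a,b\ge0$, and points $(z_e,z_e')\in\hat\Gamma_e$, $\omega\in\Omega$, $w\in[0,1]^{d+2}$, such that
\begin{align}
(r,y)&=\sum_e\lambda_e(1,z_e)+a(1,\omega)+b(1,w),\label{z1}\\
(r',y')&=\sum_e\lambda_e(1,z_e'),\label{z2}\\
b&\le s\le r,\qquad 0\le s'\le r',\label{z3}\\
s'&\le2s+\sum_{e\ne i}\lambda_e,\qquad i=0,\ldots,E-1.\label{z4}
\end{align}
The nonnegative multiples of the points of a rational polytope form a rational polyhedral cone. Thus $Z$ is a linear image of such a cone under a rational map, and is itself a rational polyhedral cone. For $(\xi,\xi')\in Z$, all components of $\xi$ lie in $[0,r]$, and $r'\le r$.

One may view $\xi$ as a population of copies of the program, with total mass $r$ and weighted register sum $y$. In one step, mass $\lambda_e$ executes instruction $e$, mass $a$ leaves because it is at rest, and mass $b$ is discarded. Discarding is limited by a \emph{credit} $s$. The credit may double at each step, and new credit becomes available whenever two different instructions are used at once.

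A \emph{$\theta$-path} is an infinite sequence $\xi_k=(r_k,s_k,y_k)$ such that for all $k$, $(\xi_k,\xi_{k+1})\in Z$ and the first $p$ components of $y_k$ are $r_k\theta$.

\begin{proposition}\label{propcone}
\leavevmode
\begin{itemize}
\item[(a)] If $\theta\notin S$, there is a $\theta$-path such that every $\theta$-path with the same initial point has $r_k=1$ for all $k$.
\item[(b)] If $\theta\in S$, then for every $\theta$-path there is a $\theta$-path with the same initial point that is eventually zero.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\{(v_k,e_k)\}$ be the run of Prop.~\ref{propprog}(a). We code its future instructions by the numbers
\[
\tau_k=(1-\rho^{-1})\sum_{j=0}^\infty\rho^{-j}c_{e_{k+j}}.
\]
Since $e_k\ne0$ infinitely often, we have $0<\tau_k<1$ for all $k$. Also
\begin{equation}\label{tau}
\tau_{k+1}-c_{e_k}=\rho(\tau_k-c_{e_k}),
\end{equation}
so $|\tau_k-c_{e_k}|\le1/\rho$. The points $\bar z_k=(v_k,\tau_k,\tau_k^2)$ satisfy $(\bar z_k,\bar z_{k+1})\in\hat\Gamma_{e_k}$. Hence $\bar\xi_k=(1,0,\bar z_k)$ is a $\theta$-path.

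We claim that for $(z,z')\in\hat\Gamma_e$,
\begin{equation}\label{key}
\Delta_{\tau_{k+1}}(z')\le
\begin{cases}
\rho^2\Delta_{\tau_k}(z)&\text{if $e=e_k$,}\\
\rho^2\Delta_{\tau_k}(z)-2&\text{if $e\ne e_k$.}
\end{cases}
\end{equation}
We use Eq.~\eqref{shift} with $c=c_e$. If $e=e_k$, then by Eqs.~\eqref{lift} and \eqref{tau}, each of its three terms is multiplied by $\rho^2$ on passing from $(\tau_k,z)$ to $(\tau_{k+1},z')$. So Eq.~\eqref{key} holds with equality. If $e\ne e_k$, then $1/E-1/\rho\le|\tau_k-c_e|\le1$, while Eq.~\eqref{lift} gives $|t-c_e|\le1/\rho$ and $\Delta_{c_e}(z)\ge-1/\rho^2$. Therefore
\[
\Delta_{\tau_k}(z)\ge-\frac1{\rho^2}-\frac2\rho+\Big(\frac1E-\frac1\rho\Big)^2\ge\frac1{E^2}-\frac4\rho=\frac4\rho .
\]
Thus $\rho^2\Delta_{\tau_k}(z)-2\ge4\rho-2\ge2\ge\Delta_{\tau_{k+1}}(z')$, which proves the claim.

Define the linear functions
\[
V_k(\xi)=y^q-2\tau_ky^t+\tau_k^2r+2s,
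\]
where $y^t$ and $y^q$ are the last two components of $y$. Let $(\xi,\xi')\in Z$. Using Eq.~\eqref{z1} and the relations $\Delta_{\tau_k}(\omega)=\tau_k^2$, $\Delta_{\tau_k}(w)\ge-1$, and $b\le s$, we obtain
\[
V_k(\xi)\ge\sum_e\lambda_e\Delta_{\tau_k}(z_e)+a\tau_k^2+s.
\]
Using Eqs.~\eqref{z2} and \eqref{key}, and Eq.~\eqref{z4} with $i=e_k$, we obtain
\[
V_{k+1}(\xi')=\sum_e\lambda_e\Delta_{\tau_{k+1}}(z_e')+2s'\le\rho^2\sum_e\lambda_e\Delta_{\tau_k}(z_e)+4s.
\]
Together these give
\begin{equation}\label{lyap}
V_{k+1}(\xi')\le\rho^2V_k(\xi)-\rho^2\tau_k^2\,a-(\rho^2-4)s.
\end{equation}

Now let $\{\xi_k\}$ be any $\theta$-path with $\xi_0=\bar\xi_0$, and let $a_k$ and $b_k$ be the weights in a representation \eqref{z1}--\eqref{z4} of its $k$th step. We have $V_0(\xi_0)=0$, so $V_k(\xi_k)\le0$ for all $k$ by Eq.~\eqref{lyap}. If one of these values were negative, Eq.~\eqref{lyap} would give $V_k(\xi_k)\to-\infty$. This is impossible because $V_k(\xi_k)\ge-r_k\ge-1$. So all the values are zero. Since $\tau_k>0$, Eq.~\eqref{lyap} now forces $a_k=s_k=0$, and hence $b_k=0$. It follows that $r_{k+1}=r_k$ for all $k$.

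\smallskip
(b) Fix a $\theta$-path, together with a representation \eqref{z1}--\eqref{z4} of each step. We may assume that $r_0>0$. Let
\[
\iota_k=\min_i\sum_{e\ne i}\lambda_{e,k}.
\]
This number is positive exactly when at least two instructions have positive weight at step $k$.

\emph{Case 1: Some $s_k$ or some $\iota_k$ is positive.} We raise the credit as far as possible, by setting
\[
\tilde s_0=s_0,\qquad \tilde s_{k+1}=\min\{r_{k+1},\,2\tilde s_k+\iota_k\}.
\]
By induction $s_k\le\tilde s_k\le r_k$. Hence $\{(r_k,\tilde s_k,y_k)\}$ is a $\theta$-path with the same initial point and the same representations. If $\tilde s_k<r_k$ held for all $k$, we would have $\tilde s_{k+1}=2\tilde s_k+\iota_k$ for all $k$. Then $\tilde s_k$ would be unbounded, contrary to $\tilde s_k\le r_0$. So $\tilde s_K=r_K$ for some $K$. At that step we may take $b=r_K$ and all other weights zero, and move to $0$. We can stay there because $(0,0)\in Z$.

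\emph{Case 2: All $s_k$ and $\iota_k$ are zero.} Then $b_k=0$ for all $k$. We form a new sequence in which the mass at rest is retained:
\[
(\hat r_k,\hat y_k)=(r_k,y_k)+\sum_{j<k}a_j(1,\omega_j),\qquad \hat s_k=0.
\]
Since $(\omega_j,\omega_j)\in\hat\Gamma_0$ and $\hat\Gamma_0$ is convex, at step $k$ the masses $a_0,\ldots,a_k$ can be merged with the mass that executes instruction $0$. This represents each step of the new sequence with $a=b=0$. Consequently $\hat r_k$ and the first $p$ components of $\hat y_k$ are constant, and the new sequence is a $\theta$-path with the same initial point.

If this path falls under Case 1, we are done. Otherwise, at each step $k$ one instruction $e_k$ carries the whole mass $r_0$. The points $z_k=\hat y_k/r_0=(v_k,t_k,q_k)$ then satisfy $(z_k,z_{k+1})\in\hat\Gamma_{e_k}$, so $\{(v_k,e_k)\}$ is a $\theta$-run. By Prop.~\ref{propprog}(b), there is $K$ such that $e_k=0$ and $v_{k+1}=v_k$ for all $k\ge K$. For these $k$ we have $t_{k+1}=\rho t_k$ and $q_{k+1}=\rho^2q_k$, so boundedness gives $t_k=q_k=0$. Hence $z_K\in\Omega$. At step $K$ we may take $a=r_0$ and all other weights zero, and move to $0$.
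\end{proof}

\subsection{The Linear-Quadratic Problem}

\noindent{\bf Proof of Prop.~\ref{propreal}:}
Write $Z=\{(\xi,\xi')\mid C\xi+D\xi'\ge0\}$ with integer matrices $C$ and $D$. Let $Py$ denote the first $p$ components of $y$. The state is $x=(\xi,\phi,\eta)$, where $\xi=(r,s,y)$ and $\phi\in\R^p$. The control $u=(u^1,u^2,u^3)$ has blocks of the same sizes, and the system is
\begin{equation}\label{realize}
\xi_{k+1}=u^1_k,\qquad
\phi_{k+1}=r_k\theta-Py_k+u^2_k,\qquad
\eta_{k+1}=\begin{pmatrix}C\xi_k+2Du^1_k\\-\phi_k\\-u^2_k\end{pmatrix}-u^3_k.
\end{equation}
This is a $p$-parameter family. The matrix $A(\theta)$ is strictly block lower triangular with three blocks, so $A(\theta)^3=0$. The matrix $B$ is block lower triangular with diagonal blocks $I,I,-I$, so it is invertible.

Along a feasible trajectory we have $\eta_{k+1}+u_k^3\ge0$, $\phi_k\ge0$, and $u_k^2\ge0$. Hence for all $k$,
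\[
(\xi_k,2\xi_{k+1})\in Z,\qquad \phi_k=0,\qquad u_k^2=0,
\]
and the second equation in \eqref{realize} gives $Py_k=r_k\theta$. Since $Z$ is a cone, $\{2^k\xi_k\}$ is a $\theta$-path.

Conversely, suppose that $\{2^k\xi_k\}$ is a $\theta$-path and $\eta_0\ge0$. Then the controls $u_k=(\xi_{k+1},0,0)$ give a feasible trajectory from $(\xi_0,0,\eta_0)$. This trajectory terminates if the path is eventually zero.

(a) Along a feasible trajectory, the components of $\xi_k$ lie in $[0,2^{-k}r_0]$. The nonnegative vectors $\eta_{k+1}$ and $u_k^3$ add up to $(C\xi_k+2D\xi_{k+1},0,0)$. These facts give Eq.~\eqref{decay}, with $M$ independent of $\theta$. In particular, every feasible trajectory from $x$ costs at most $2M^2\|x\|^2$, and $X_f$ is the set of viable states.

(b) Property (P4) follows from Prop.~\ref{propcone}(b) and the correspondence above. Let $x\in X_f$ and $\epsilon>0$, and take a feasible trajectory from $x$ with cost at most $J^*(x)+\epsilon/2$. Follow it up to an index $K$ with $2M^2\|x_K\|^2\le\epsilon/2$. Then continue with a terminating feasible trajectory from the viable state $x_K$. The total cost is at most $J^*(x)+\epsilon$. Thus (P3) holds, and (P1) and (P2) follow from Prop.~\ref{propupper}.

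(c) Let $\bar x=(\bar\xi_0,0,0)$, where $\bar\xi_0$ is the initial point given by Prop.~\ref{propcone}(a). This state is viable, and every feasible trajectory from it satisfies
\begin{equation}\label{stuck}
r_k=2^{-k},\qquad k=0,1,\ldots.
\end{equation}
Hence $J^*(\bar x)<\infty=J^+(\bar x)$, and (P1)--(P4) fail. For $c>0$, the function $\min\{J^+,J^*+c\}$ belongs to $\J$ and is finite on $X_f$. It solves Bellman's equation because it is the minimum of two solutions. Its value at $\bar x$ is $J^*(\bar x)+c$, so these solutions are distinct. Finally,
\[
T^k\min\{\bar J,1\}=\min\{T^k\bar J,\;T^k0+1\},
\]
and at $\bar x$ this converges to $J^*(\bar x)+1$. \qed

\smallskip
\noindent{\bf Proof of Prop.~\ref{propuniv}:}
Let $\mathcal U$ be the set of Prop.~\ref{propdst}(c), and let $W$ be a $\Pi^1_1$-complete set of positive integers. Let $\kappa$ be the standard computable bijection from $\{0,1\}^\N$ onto the middle-thirds Cantor set, which does not contain $1/2$. By Prop.~\ref{propdst}(b), the set
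\[
\big\{(t,\kappa(\beta))\mid(t,\beta)\notin\mathcal U\big\}\cup\big\{(1/j,1/2)\mid j\ge1,\ j\notin W\big\}
\]
is effectively analytic. Let $S$ be its complement in $[0,1]^2$, and take the family given by Prop.~\ref{propreal}. A member of this family has (P) if and only if its parameter lies in $S$.

(a) Every section of $S$ is coanalytic. The section at $\theta_2=\kappa(\beta)$ is the section of $\mathcal U$ at $\beta$, so every coanalytic subset of $[0,1]$ occurs. One of these is not analytic, so $S$ is not analytic. Since $S$ is a continuous preimage of the set of pairs that have (P), that set is not analytic either.

(b) The problem is in $\Pi^1_1$ by Props.~\ref{propupper} and \ref{propdst}(b). The pair $\big(A(1/j,1/2),B\big)$ has (P) if and only if $j\in W$.

(c) The parameters of the certified members form an analytic subset of $S$, by Prop.~\ref{propdst}(a). If this subset omitted only countably many points of $S$, then $S$ would be analytic. \qed

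\section{Discussion and Extensions}

Throughout this section, $\big(A(\theta),B\big)$ is the family \eqref{realize} constructed from a set $S$.

\subsection{Stabilizability and Finiteness of the Optimal Cost}

The difficulty does not disappear if exact arrival at the origin is replaced by asymptotic approach. Call a pair \emph{stabilizable} if from every viable state there is a feasible trajectory with $x_k\to0$. No uniformity in the initial state is required.

\begin{proposition}[Stabilizability]\label{propstab}
For the pair $\big(2A(\theta),2B\big)$ the following are equivalent: $\theta\in S$; the pair is stabilizable; its optimal cost is finite at every viable state. Consequently, in the dimension of Prop.~\ref{propuniv}, each of the last two properties defines a set of pairs that is not analytic, and is $\Pi^1_1$-hard to decide for rational pairs.
\end{proposition}

\begin{proof}
The feasible trajectories of the doubled pair are the sequences $\{2^k(x_k,u_k)\}$, where $\{(x_k,u_k)\}$ is feasible for the original pair. If $\theta\in S$, every viable state therefore has a terminating feasible trajectory. If $\theta\notin S$, then by Eq.~\eqref{stuck}, every feasible trajectory of the doubled pair from $\bar x$ has $r_k=1$ for all $k$. Such a trajectory does not converge to the origin and has infinite cost. The last assertion follows by taking the set $S$ from the proof of Prop.~\ref{propuniv}.
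\end{proof}

\subsection{Other Constraint Sets}

Proposition~\ref{propreal} remains true if every component of $x$ and $u$ is restricted to $[0,1]$. Indeed, by Eq.~\eqref{decay}, the upper bounds are inactive along every nonnegative trajectory that starts close enough to the origin. For part (b), we follow a given trajectory until it is that close, and only then switch to a terminating one. For part (c), we replace $\bar x$ by a small positive multiple of itself. The proof that (P1)--(P3) are equivalent is unchanged. Thus the phenomenon is also present with compact constraints.

Suppose instead that the lower bounds $0$ are relaxed to $-\epsilon$, for any $\epsilon>0$. Then every sufficiently small $x$ can be moved to the origin by $u=-B^{-1}A(\theta)x$, at a cost of order $\|x\|^2$. Since trajectories of finite cost converge to the origin, (P1)--(P3) hold for all $\theta$. This is the situation covered by \cite{Ber17}, Prop.~5. So it is essential for our examples that the terminal state lies on the boundary of the constraint set.

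\subsection{The Role of Continuity}

For the cost \eqref{cost}, a solution $J\in\J$ that tends to $0$ as $x\to0$ within $X_f$ must equal $J^*$. To see this, note that along any trajectory of finite cost we have $x_k\in X_f$, $x_k\to0$, and
\[
J(x_0)\le\sum_{i<k}g(x_i,u_i)+J(x_k).
\]
This gives $J\le J^*$, and the reverse inequality always holds. The additional solutions in Prop.~\ref{propreal}(c) are therefore discontinuous at the origin.

The viable states of our family that cannot reach the origin all lie on the relative boundary of $X_f$. Indeed, Case 1 in the proof of Prop.~\ref{propcone}(b) does not use the hypothesis $\theta\in S$, so these states have $s=0$. On the other hand $s\ge0$ on $X_f$, and $X_f$ contains states with $s=r>0$.

For semidefinite costs, continuity at the origin no longer restores uniqueness. Consider the pair $\big(2A(\theta),2B\big)$ in the extreme case where $g=0$ on the nonnegative orthant and $g=\infty$ elsewhere. Then $J^*=0$ on the viable set, so the positivity assumption on $J^*$ made in \cite{Ber17} does not hold. Every solution $J\in\J$ satisfies $J^*\le J=T^kJ\le T^k\bar J$, and hence $J^*\le J\le J^+$. For $\theta\in S$ we have $J^+=J^*$, and the solution is unique.

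For $\theta\notin S$, let $\hat J(x)$ be the infimum of $\lim_k r_k^2$ over the feasible trajectories from $x$. The limit exists because $r_k$ is nonincreasing. It depends only on the tail of the trajectory, so $\hat J$ solves Bellman's equation. It is a convex function of the trajectory, so $\hat J$ is convex. Also $\hat J(x)\le\|x\|^2$ on the viable set, and $\hat J(\bar x)=1\ne J^*(\bar x)$. Thus, for this cost, uniqueness among convex solutions with quadratic growth on the viable set again holds exactly for $\theta\in S$.

\section{Concluding Remarks}

For linear-quadratic problems with nonnegative states and controls, we have identified the parameter sets on which Bellman's equation has a unique solution in $\J$. For families with integer coefficients, they are exactly the effectively coanalytic sets. With one additional real constant, every coanalytic subset of $[0,1]$ occurs. The same description applies to convergence of VI on $\J$ and to null controllability. A usable theory of these properties must therefore restrict the constraints, restrict the states or functions considered, or be content with sufficient conditions.

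Several questions remain open. We have not determined the smallest dimension in which a non-Borel set appears, and our construction does not cover continuous time. We have not shown that (P3) is necessary for the convergence of exact policy iteration. Finally, our exceptional states lie on the relative boundary of $X_f$, so it remains possible that a finite test decides whether all solutions of Bellman's equation agree on the relative interior.

\end{document}
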